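\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf The maximum of an unbounded stationary Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian process on $\R^q$ with continuous covariance either has continuous paths or is unbounded on every open set. We show that even in the second case it has a point of maximum and, up to an additive constant, a maximal value. Mollify the process, or restrict it to a fine lattice. Then the centered maxima over any convex body converge in $L^p$, and the points of maximum converge in probability in the canonical distance. The limits are described by one upper semicontinuous random function, which does not depend on the approximation. In particular the centered maxima of the partial sums of every Gaussian Fourier series with square summable coefficients converge almost surely. The proof rests on a sharp inequality for the maxima of two jointly stationary processes. It also shows that on the discrete torus the convergence of the centered maximum of a stationary logarithmically correlated field to a randomly shifted Gumbel law survives every $\ell^2$ perturbation of the Fourier amplitudes.
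\end{abstract}

\section{Introduction}\label{s1}

Let $X(t)$, $t\in\R^q$, be a measurable centered stationary Gaussian process with continuous covariance $R(t)=\E X(0)X(t)$. Its canonical distance is $d(s,t)=\|X(s)-X(t)\|_2$. Let $\mu$ be the normalized Lebesgue measure on the unit ball, and put
$$
U_\va=\{|t|<1:\ d(0,t)<\va\},\qquad
I(\delta)=\int_\delta^\infty\sqrt{\log(1/\mu(U_\va))}\,d\va .
$$
The condition $I(0)<\infty$ says that Lebesgue measure is majorizing. By the theorems of Dudley \cite{Dud} and Fernique \cite{Fer} it holds exactly when $X$ has a continuous modification. Otherwise we are in the second case of Belyaev's alternative \cite{Bel}, and the supremum of $X$ over every open set is $+\infty$.
\smallskip

\noindent
Bednorz \cite{Bed}, developing an idea of Fernique, studied sample boundedness through the point at which a process attains its maximum on a finite set. For a continuous process he let the finite sets fill the index space, and showed that the limit law of this point determines the expected supremum up to a universal factor. We ask what happens to the point of maximum, and to the maximum itself, when $I(0)=\infty$. The maxima then tend to infinity. Majorizing measures give the order of their means, and concentration shows that their fluctuations are tight. Neither suggests convergence, since the finer scales always contribute more than all the preceding ones, and one may expect them to keep moving the point of maximum. We prove that this does not happen.
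\smallskip

\noindent
Let $\Lambda_h=h\Z^q$ for $h>0$ and $\Lambda_0=\R^q$. Processes are {\em jointly stationary} on $\Lambda_h$ if they are centered, jointly Gaussian, and their joint law is invariant under the shifts by $\Lambda_h$. An {\em approximating sequence} for $X$ consists of numbers $h_n\gs0$ with $h_n\to0$, and processes $X_n(t)$, $t\in\Lambda_{h_n}$, with continuous paths, such that $X$ and $X_n$ are jointly stationary on $\Lambda_{h_n}$ and
$$
\|X_n(0)-X(0)\|_2\to0 .
$$
The main examples are the restrictions of $X$ to $h_n\Z^q$, the spectral cut-offs of $X$, and the mollifications
$$
X^{\va}(t)=\int X(t-\va s)\rho(s)\,ds,
$$
where $\rho$ is a smooth compactly supported probability density. We set $X_n=-\infty$ outside $\Lambda_{h_n}$ and
$$
c_n=\E\max_{[0,1]^q}X_n .
$$
A nonempty compact set $D$ is {\em regular} if its interior has positive upper Lebesgue density at every point of $D$. Convex bodies and closures of bounded Lipschitz domains are regular. Throughout, $K$ stands for universal constants and $C$ for constants which may depend on the data.

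\begin{theo}\label{t1}
There exists a stationary random upper semicontinuous function $Y:\R^q\to[-\infty,\infty)$, measurable with respect to $X$, such that the following holds for every approximating sequence and every regular $D$.
\begin{enumerate}
\item $\max_DX_n-c_n\to\max_DY$ in $L^p$ for all $p<\infty$.
\item Almost surely the point $\tau_D$ at which $Y$ attains its maximum on $D$ is unique up to $d$-distance zero. If $\tau_n$ is a random point at which $X_n$ attains its maximum on $D$, then $d(\tau_n,\tau_D)\to0$ in probability.
\item Suppose that all $h_n=0$, that $X,X_1,X_2,\ldots$ are jointly stationary, and that $X_n(0)\to X(0)$ almost surely. Then both limits hold almost surely.
\end{enumerate}
\end{theo}
Mollifications and increasing spectral cut-offs satisfy the assumptions of the third part. The simplest instance concerns the series
$$
S_n(t)=\sum_{k=1}^na_k(g_k\cos kt+g_k'\sin kt),
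$$
where $g_k,g_k'$ are independent standard Gaussian variables. The order of $\E\max S_n$ is classical \cite{Kah,MP}. It may tend to infinity for square summable coefficients, for example when $a_k^2=1/(k\log^2(k+1))$.

\begin{coro}\label{c1}
If $\sum a_k^2<\infty$, then $\max S_n-\E\max S_n$ converges almost surely to a random variable $M$, and for $v>0$
$$
\P(|\max S_n-\E\max S_n-M|>v)\ls2\exp\Big(-\frac{v^2}{2\sum_{k>n}a_k^2}\Big).
$$
If moreover $a_1\ne0$, then the points of maximum of $S_n$ converge almost surely on the circle.
\end{coro}
The set function $D\mapsto\sup_DY$ is a random sup measure in the sense of \cite{OTV}. It may be viewed as an analogue of Kahane's multiplicative chaos \cite{Kah2} in which integrals are replaced by maxima. The next result shows that $Y$ retains all the information about $X$. It also gives a meaning to the majorizing measure integral when this integral diverges.

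\begin{theo}\label{t2}
\begin{enumerate}
\item For every $t$, as $r\to0$,
$$
\max_{|s-t|\ls r}Y(s)-\E\max_{|s-t|\ls r}Y(s)\to X(t)\quad\mbox{in }L^2.
$$
\item If $I(0)<\infty$, then $Y=X-\E\max_{[0,1]^q}X$ for the continuous modification of $X$. If $I(0)=\infty$, then almost surely the set $\{Y>-\infty\}$ is dense and has Lebesgue measure zero.
\item If $d(0,t)>0$ for $0<|t|\ls1$, then for all small $\delta$
$$
K^{-1}I(K\delta)-C\ls-\E\sup_{U_\delta}Y\ls KI(\delta/K)+C,
$$
where $C$ depends on $X$ but not on $\delta$.
\end{enumerate}
\end{theo}
These results come from one inequality. For $\lambda>0$ and $f:\R^q\to[-\infty,\infty)$ define the parabolic envelope
$$
Q_\lambda f(y)=\sup_t\big(f(t)-\lambda|t-y|^2\big).
$$

\begin{theo}\label{t3}
Let $V,V'$ be jointly stationary processes on $\R^q$ with continuous paths, and let $\Delta=Q_\lambda V(y)-Q_\lambda V'(y)$. Then
\begin{equation}\label{basic}
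\E\exp\big(u(\Delta-\E\Delta)\big)\ls\exp\Big(\frac{u^2}{2}\,\E(V(0)-V'(0))^2\Big),\qquad u\in\R.
\end{equation}
The same holds for $\Delta=\max V-\max V'$ if $V,V'$ are jointly stationary on the discrete torus $\Z_N^q$, or jointly stationary and continuous on the torus $(\R/2\pi\Z)^q$.
\end{theo}
There is equality when $V-V'$ is constant in $t$. Note that the right hand side involves a single point. No such bound is possible for $\E\Delta$. Gaussian concentration gives (\ref{basic}) only with $\sup_{s,t}\E(V(s)-V'(t))^2$, which is not small when $V'$ is close to $V$.
\smallskip

\noindent
To prove Theorem \ref{t3} we look at the process from its point of maximum. The conditional law is a Gaussian measure restricted to a convex set, so it is subgaussian by the classical arguments of Pr\'ekopa \cite{Pre} and Brascamp and Lieb \cite{BL}. By stationarity its mean does not depend on where the maximum is. The closest earlier work that we know is due to Letrouit and Manole \cite{LM} and to Ruan \cite{Ru}. They bound the variance of the difference of two convex functions of a Gaussian vector in terms of the Wasserstein distance between the laws of their gradients. On a finite torus this gives the second moment form of (\ref{basic}). For Theorem \ref{t1} we need the noncompact case and, for the almost sure convergence, the Gaussian tail, which allows us to apply the majorizing measure theorem to the centered maxima themselves.
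\smallskip

\noindent
The variances of $V$ and $V'$ do not appear in (\ref{basic}), so it applies also to fields whose variance blows up. Identify $\Z_N^q$ with $\Z^q\cap(-N/2,N/2]^q$. Every centered stationary Gaussian field on $\Z_N^q$ has the law of
\begin{equation}\label{field}
X_a(t)=\sum_{k\in\Z_N^q}a(k)\Big(g_k\cos\frac{2\pi\langle k,t\rangle}{N}+g_k'\sin\frac{2\pi\langle k,t\rangle}{N}\Big)
\end{equation}
for a unique even function $a\gs0$ on $\Z_N^q$. We call $a$ the {\em amplitude} and extend it by zero to $\Z^q$. A sequence of such fields, with covariances $R_N$, is {\em logarithmically correlated} if
\begin{itemize}
\item[(L1)] $R_N(t)-\log(N/\max(|t|,1))$ is bounded uniformly in $N$ and $t$;
\item[(L2)] $R_N(t)-\log N$ converges for every fixed $t\in\Z^q$;
\item[(L3)] $R_N(\lfloor Nx\rfloor)$ converges to a continuous function, locally uniformly on $(\R/\Z)^q\setminus\{0\}$.
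\end{itemize}
Following the work \cite{BDZ,Mad} on particular models, Ding, Roy and Zeitouni \cite{DRZ} proved that the maximum of such a field, minus
$$
m_N=\sqrt{2q}\log N-\frac{3}{2\sqrt{2q}}\log\log N,
$$
converges in law to a {\em randomly shifted Gumbel variable}. This means a variable $G/\sqrt{2q}+S$, where $G$ is standard Gumbel and $S$ is independent of $G$. Their theorem does not need stationarity, but it needs the covariance to be logarithmic up to a bounded error. For stationary fields much less is enough.

\begin{theo}\label{t4}
Let $b_N$ be the amplitudes of a logarithmically correlated sequence of stationary fields on $\Z_N^q$. Let $a_N$ be any amplitudes such that $a_N-b_N$ converges in $\ell^2(\Z^q)$. Then $\max X_{a_N}-\E\max X_{a_N}$ converges in law to a randomly shifted Gumbel variable.
\end{theo}
Here (L1) may fail for $X_{a_N}$, and $\E\max X_{a_N}$ may differ from $m_N$ by a power of $\log N$. We do not compute this mean. For branching Brownian motion, where the tree structure is available, the sensitivity of the centering to small changes of variance was analysed by Bovier and Hartung \cite{BH}.
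\smallskip

\noindent
Section \ref{s2} lists the tools and Section \ref{s3} proves Theorem \ref{t3}. Theorem \ref{t1} is proved in Sections \ref{s4} and \ref{s5}, and Theorem \ref{t2} in Section \ref{s6}. Sections \ref{s7} and \ref{s8} treat Fourier series and logarithmically correlated fields.

\section{Gaussian tools}\label{s2}

We use four known facts. For the first see \cite{Led}, for the next two see \cite{Tal}, Section 2.1, and for the last see \cite{Pre}.
\begin{itemize}
\item[(T1)] {\em Concentration.} Let $S$ be the supremum of a bounded separable centered Gaussian process with variances at most $\sigma^2$. Then $\E e^{u(S-\E S)}\ls e^{u^2\sigma^2/2}$ and $\mathrm{Var}\,S\ls\sigma^2$. Hence the expected maximum of $m$ such suprema with a common mean exceeds this mean by at most $\sigma\sqrt{2\log m}$.
\item[(T2)] {\em Minoration.} Let $p_1,\ldots,p_m$ be $a$-separated in the canonical distance of a centered Gaussian process $V$, and let $B_i$ lie within distance $a/K$ of $p_i$. Then
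$$
\E\sup_{\bigcup B_i}V\gs K^{-1}a\sqrt{\log m}+\min_i\E\sup_{B_i}V .
$$
\item[(T3)] {\em Comparison}, a consequence of the majorizing measure theorem. Let $(G_n)$ be a centered Gaussian sequence, and suppose that $\E e^{u(\xi_n-\xi_m)}\ls\exp(u^2\E(G_n-G_m)^2/2)$ for all $u,n,m$. Then
$$
\E\sup_{n,m}|\xi_n-\xi_m|\ls K\,\E\sup_{n,m}|G_n-G_m| .
$$
\item[(T4)] {\em Pr\'ekopa's theorem.} Marginals of log-concave functions are log-concave.
\end{itemize}
Concentration alone gives the following bounds.

\begin{lema}\label{l1}
Let $h_n\to0$, and let $X_n$ be stationary Gaussian processes on $\Lambda_{h_n}$ with continuous paths and uniformly bounded variances. Put $c_n=\E\max_{[0,1]^q}X_n$. For large $n$ the following variables are bounded in every $L^p$, $p<\infty$:
\begin{enumerate}
\item $\sup_BX_n-c_n$, for a fixed bounded set $B$ with nonempty interior;
\item $W_n=\sup_t(X_n(t)-c_n-|t|)$;
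\item the uniform norm and the Lipschitz constant of $Q_\lambda X_n-c_n$ on a fixed ball, for fixed $\lambda$.
\end{enumerate}
\end{lema}
\begin{dwd}
Let $\sigma^2$ bound the variances. For large $n$ each of the sets $B$ and $[0,1]^q$ is covered by a bounded number of $\Lambda_{h_n}$-translates of the other. So the first claim follows from (T1).

If $h_n\ls1$, every cube $z+[0,1]^q$ is covered by $2^q$ such translates of $[0,1]^q$. Hence for $v\gs0$
$$
\P(W_n>C+v)\ls\sum_{z\in\Z^q}\exp\big(-(v+|z|)^2/2\sigma^2\big).
$$
Also $W_n\gs\max_{[0,1]^q}X_n-c_n-\sqrt q$, which proves the second claim. Finally
\begin{equation}\label{growth}
\max_{[0,1]^q}X_n-c_n-\lambda(|y|+\sqrt q)^2\ls Q_\lambda X_n(y)-c_n\ls W_n+|y|+\frac1{4\lambda}.
\end{equation}
The function $Q_\lambda X_n(y)-c_n+\lambda|y|^2$ is convex. Its Lipschitz constant on a ball is therefore controlled by its uniform norm on a larger ball.
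\end{dwd}
Write $Q_\lambda^hV$ for the envelope of the restriction of $V$ to $\Lambda_h$. From now on $\zeta$ is uniform on $[0,1)^q$ and independent of all processes. If $V$ is stationary and continuous on $\R^q$ and $h_n\to0$, then
\begin{equation}\label{disc}
Q^{h_n}_\lambda V(y+h_n\zeta)\to Q_\lambda V(y)\quad\mbox{almost surely and in }L^2.
\end{equation}
Indeed, the almost sure convergence follows from the continuity of $V$ and $Q_\lambda V$, and Lemma \ref{l1} bounds the moments.

\section{The basic inequality}\label{s3}

Fix $h,\lambda>0$ and $y\in\R^q$. A stationary Gaussian process $V$ on $\Lambda_h$ is almost surely $o(|t|)$, so $V(t)-\lambda|t-x|^2$ attains its maximum over $t\in\Lambda_h$. For a given path the maximizer is unique for all $x$ outside countably many hyperplanes. Let $\tau(V)$ be the maximizer for $x=y+h\zeta$, with ties broken by a fixed enumeration of $\Lambda_h$.

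\begin{prop}\label{p1}
Let $V,Z$ be jointly stationary on $\Lambda_h$, and put $\tau=\tau(V)$ and $\sigma^2=\E Z(0)^2$. Then $Z(\tau)$ is integrable and
$$
\E\exp\big(u(Z(\tau)-\E Z(\tau))\big)\ls e^{u^2\sigma^2/2},\qquad u\in\R.
$$
\end{prop}
\begin{dwd}
For $v:\Lambda_h\to\R$ define the cell
$$
A(v)=\{x\in\R^q:\ v(s)-v(0)+2\lambda\langle s,x\rangle\ls\lambda|s|^2\ \mbox{ for all }s\in\Lambda_h\}.
$$
A point $t$ maximizes $V-\lambda|\cdot-x|^2$ exactly when $x-t\in A(V(t+\cdot))$. The cubes $y-t+[0,h)^q$, $t\in\Lambda_h$, tile the space. So joint stationarity gives
\begin{align*}
\E e^{uZ(\tau)}&=h^{-q}\sum_{t\in\Lambda_h}\int_{y+[0,h)^q}\E\big[e^{uZ(t)}1_{\{x-t\in A(V(t+\cdot))\}}\big]dx\\
&=h^{-q}\,\E\big[e^{uZ(0)}\,|A(V)|\big],
\end{align*}
where $|A|$ denotes volume. Put $r(t)=\E V(t)Z(0)$. Under the probability $e^{uZ(0)-u^2\sigma^2/2}d\P$ the process $V$ has the law of $V+ur$. Therefore
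\begin{equation}\label{tilt}
\E e^{uZ(\tau)}=e^{u^2\sigma^2/2}\,\ell(u),\qquad\ell(u)=h^{-q}\,\E|A(V+ur)| .
\end{equation}

We claim that $\ell$ is finite and log-concave. Let $F\subset\Lambda_h$ be a finite set containing $0$ and $\pm he_1,\ldots,\pm he_q$. Define $A_F$ like $A$, using only $s\in F$. The constraints with $s=\pm he_i$ confine $A_F(V+ur)$ to a box whose volume is bounded by a polynomial in finitely many Gaussian variables. Thus $\E|A_F(V+ur)|<\infty$. Write the restriction of $V$ to $F$ as $Lg$, where $L$ is a matrix and $g$ is a standard Gaussian vector. The set
$$
\{(g,x,u):\ x\in A_F(Lg+ur)\}
$$
is an intersection of half-spaces. By (T4) the function $u\mapsto\E|A_F(V+ur)|$ is log-concave. The claim follows by dominated convergence as $F$ increases to $\Lambda_h$.

By (\ref{tilt}) the variable $Z(\tau)$ has all exponential moments, $\ell(0)=1$, and $\ell'(0)=\E Z(\tau)$. Concavity gives $\log\ell(u)\ls u\,\E Z(\tau)$, which is the assertion.
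\end{dwd}

\begin{coro}\label{c2}
If $V,V'$ are jointly stationary on $\Lambda_h$, then (\ref{basic}) holds for $\Delta=Q^h_\lambda V(y+h\zeta)-Q^h_\lambda V'(y+h\zeta)$.
\end{coro}
\begin{dwd}
Let $Z=V-V'$ and $\tau_s=\tau(V'+sZ)$. The function $s\mapsto Q^h_\lambda(V'+sZ)(y+h\zeta)$ is finite and convex, and $Z(\tau_s)$ is a subgradient at $s$. In particular $Z(\tau_0)\ls Z(\tau_s)\ls Z(\tau_1)$ for $s\in[0,1]$. Hence Fubini's theorem applies and
$$
\Delta-\E\Delta=\int_0^1\big(Z(\tau_s)-\E Z(\tau_s)\big)\,ds .
$$
It remains to use Jensen's inequality in $s$ and Proposition \ref{p1}.
\end{dwd}
The first part of Theorem \ref{t3} follows by letting $h\to0$, with the help of (\ref{disc}) and Fatou's lemma. A process on a torus extends periodically to $\Z^q$ or $\R^q$. Its envelope then lies between $\max V-C\lambda$ and $\max V$, with $C$ deterministic. Letting $\lambda\to0$ in Corollary \ref{c2}, or in the first part, proves the second part.

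\section{The parabolic envelopes}\label{s4}

Fix an approximating sequence and put $c_n'=\E Q_1X_n(0)$. By Lemma \ref{l1} the sequence $c_n'-c_n$ is bounded. We write $\overline{\xi}=\xi-\E\xi$.

\begin{prop}\label{p2}
For all $\lambda>0$ and $y\in\R^q$, the variables $Q_\lambda X_n(y)-c_n'$ converge in $L^2$. The limit $w_\lambda(y)$ is measurable with respect to $X$ and does not depend on the approximating sequence. Under the assumptions of Theorem \ref{t1}(3) the convergence is also almost sure.
\end{prop}
\begin{dwd}
We first treat the fluctuations. Let $\eta_\va=\|X^\va(0)-X(0)\|_2$, so that $\eta_\va\to0$. By Theorem \ref{t3} the variables $\overline{Q_\lambda X^\va(y)}$ are Cauchy in $L^2$. Their limit $v_\lambda(y)$ satisfies
$$
\|\overline{Q_\lambda X^\va(y)}-v_\lambda(y)\|_2\ls\eta_\va .
$$
The processes $X_n$ and $X^\va$ are jointly stationary on $\Lambda_{h_n}$. By Corollary \ref{c2}, or by Theorem \ref{t3} when $h_n=0$,
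$$
\big\|\overline{Q_\lambda X_n(y+h_n\zeta)}-\overline{Q^{h_n}_\lambda X^\va(y+h_n\zeta)}\big\|_2\ls\|X_n(0)-X^\va(0)\|_2 .
$$
By the Lipschitz bound of Lemma \ref{l1}, removing $h_n\zeta$ from the first term costs $o(1)$. The second term converges by (\ref{disc}). Thus $\limsup_n\|\overline{Q_\lambda X_n(y)}-v_\lambda(y)\|_2\ls2\eta_\va$ for every $\va$, and so
\begin{equation}\label{fluct}
\overline{Q_\lambda X_n(y)}\to v_\lambda(y)\quad\mbox{in }L^2 .
\end{equation}

Next we treat the means. The function $y\mapsto\E Q_\lambda X_n(y)$ is $\Lambda_{h_n}$-periodic and locally Lipschitz uniformly in $n$. Hence $\E Q_\lambda X_n(y)-\E Q_\lambda X_n(0)\to0$. It remains to show, for $0<\theta<\lambda$, that the bounded sequence
$$
e_n=\E Q_\lambda X_n(0)-\E Q_\theta X_n(0)
$$
has a limit determined by $X$. Define $\lambda'$ by $1/\lambda'=1/\theta-1/\lambda$. Since $\min_y(\lambda|t-y|^2+\lambda'|y|^2)=\theta|t|^2$, we have
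\begin{equation}\label{semi}
Q_\theta X_n(0)=\sup_y\big(Q_\lambda X_n(y)-\lambda'|y|^2\big).
\end{equation}
Let $e$ be a cluster point of $(e_n)$. Along a subsequence, almost surely, $\overline{Q_\theta X_n(0)}\to v_\theta(0)$ and
$$
Q_\lambda X_n(y)-\E Q_\theta X_n(0)\to v_\lambda(y)+e\quad\mbox{for all }y\in\Q^q .
$$
These functions of $y$ become convex after adding $\lambda|y|^2$, so they converge locally uniformly. By Fatou's lemma, almost surely $W_n$ is bounded along a further, random, subsequence. Along it (\ref{growth}) confines the supremum in (\ref{semi}) to a bounded set. We conclude that almost surely
$$
v_\theta(0)=e+\sup_{y\in\Q^q}\big(v_\lambda(y)-\lambda'|y|^2\big).
$$
This determines $e$, and proves the convergence in $L^2$.

Finally assume the conditions of Theorem \ref{t1}(3). The Gaussian sequence $G_n=X_n(0)$ converges almost surely, so $\sup_n|G_n|$ is integrable. By dominated convergence $\E\sup_{n,m\gs j}|G_n-G_m|\to0$ as $j\to\infty$. By Theorem \ref{t3} we may apply (T3) to $\xi_n=\overline{Q_\lambda X_n(y)}$, $n\gs j$. Hence $(\xi_n)$ is almost surely Cauchy.
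\end{dwd}
Recall that $(s,y)\mapsto Q_{1/(2s)}f(y)$ is the Hopf--Lax solution of $\partial_sw=\frac12|\nabla w|^2$ with initial value $f$. Proposition \ref{p2} thus says that the solutions started from $X_n$ converge at every positive time after subtracting constants, even when $X$ is nowhere locally bounded.
\smallskip

\noindent
To return from the envelopes to the functions we use a standard fact on variational convergence (see \cite{Att}). We include its proof.

\begin{lema}\label{l2}
Let $f_n:\R^q\to[-\infty,\infty)$. Suppose that $Q_\lambda f_n(y)\to w_\lambda(y)\in\R$ for all integers $\lambda\gs1$ and all $y\in\Q^q$. Define an upper semicontinuous function by
\begin{equation}\label{deff}
f(t)=\inf_{\lambda,y}\big(w_\lambda(y)+\lambda|t-y|^2\big),
\end{equation}
where $\lambda,y$ range over the same set. Then $\limsup f_n(t_n)\ls f(t)$ whenever $t_n\to t$, and the same is true along subsequences. Moreover, for compact $D$ and open $O$,
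\begin{equation}\label{hypo}
\limsup_n\sup_Df_n\ls\max_Df,\qquad\liminf_n\sup_Of_n\gs\sup_Of .
\end{equation}
\end{lema}
\begin{dwd}
The bound $f_n(t_n)\ls Q_\lambda f_n(y)+\lambda|t_n-y|^2$ gives the first claim. By compactness it gives the first inequality in (\ref{hypo}).

Now let $t\in O$ and $f(t)>b$, and choose $r>0$ such that $\{|s-t|\ls2r\}\subset O$. Since $Q_1f_n(0)$ converges, $f_n(s)\ls C+|s|^2$ for large $n$. Take $\lambda$ so large that $C+|s|^2-\lambda|s-y|^2\ls b$ whenever $|s-t|>2r$ and $|y-t|\ls r$. Then take a rational $y$ with $|y-t|\ls r$ and $f(t)-\lambda|t-y|^2>b$. By (\ref{deff}) we have $w_\lambda(y)>b$, so $Q_\lambda f_n(y)>b$ for large $n$. Only points with $|s-t|\ls2r$ can produce this inequality, and hence $\sup_Of_n>b$.
\end{dwd}

\section{The limit process}\label{s5}

In this section we prove Theorem \ref{t1}. Let $Y_0$ be given by (\ref{deff}), with the variables $w_\lambda(y)$ of Proposition \ref{p2}.
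\smallskip

\noindent
{\em Stationarity.} By the Lebesgue differentiation theorem, Fubini's theorem and stationarity, $X^{1/n}(0)\to X(0)$ almost surely. So Lemma \ref{l2} applies almost surely to
$$
f_n=X^{1/n}-\E Q_1X^{1/n}(0),
$$
with limit $Y_0$. If $D_j$ are compact subsets of an open set $O$ whose interiors increase to $O$, then (\ref{hypo}) gives
$$
\sup_{O+x}Y_0=\sup_j\limsup_n\max_{D_j+x}f_n\qquad\mbox{for all }x.
$$
The maximum of $Y_0$ over a compact set is the limit of its suprema over shrinking open neighbourhoods. Thus the suprema of $Y_0$ over translates of open and compact sets are jointly measurable in $(\omega,x)$, and their joint law is invariant under shifts.
\smallskip

\noindent
{\em The boundary.} Let $D$ be regular, with interior $O$. We claim that
\begin{equation}\label{bdry}
\max_DY_0=\sup_OY_0\quad\mbox{almost surely}.
\end{equation}
Fix $b\in\Q$ and put $H=\{Y_0>b\}$. The set of $x$ such that $\max_{D+x}Y_0>b\gs\sup_{O+x}Y_0$ equals $(H-D)\setminus(H-O)$. Suppose that $x=s-t$ with $s\in H$ and $t\in D$. The open set $H-O$ contains $s-O$, so it has positive upper density at $x$. By the Lebesgue density theorem, $(H-D)\setminus(H-O)$ is therefore a null set. Fubini's theorem and stationarity give $\P(\max_DY_0>b\gs\sup_OY_0)=0$, and (\ref{bdry}) follows.
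\smallskip

\noindent
{\em The maxima.} Consider any approximating sequence. By Proposition \ref{p2}, every subsequence has a further subsequence along which Lemma \ref{l2} applies almost surely to $X_n-c_n'$. Under the assumptions of the third part it applies to the whole sequence. By (\ref{hypo}) and (\ref{bdry}),
$$
\max_DX_n-c_n'\to\max_DY_0
$$
in probability, and in the latter case almost surely. By Lemma \ref{l1} the limit is finite and the convergence holds in every $L^p$. Taking $D=[0,1]^q$ we get $c_n-c_n'\to\E\max_{[0,1]^q}Y_0$. So the statements on maxima hold with
$$
Y=Y_0-\E\max_{[0,1]^q}Y_0 .
$$

\noindent
{\em The point of maximum.} We may assume $R(0)>0$. For uniqueness we adapt the usual conditioning argument (compare \cite{KP}). Fix $s\in\Q^q$ and let $\xi=X(s)/R(0)$. The processes $f_n(t)-\xi\,\E[X^{1/n}(t)X(s)]$, $n\gs1$, are jointly independent of $\xi$, and $\E[X^{1/n}(t)X(s)]\to R(t-s)$ uniformly in $t$. By (\ref{hypo}),
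$$
Y_0(t)=\lim_{r\to0}\limsup_n\max_{|t'-t|\ls r}f_n(t')\qquad\mbox{for all }t.
$$
It follows that $\tilde Y=Y-\xi R(\cdot-s)$ is independent of $\xi$. Hence the finite convex function
$$
z\mapsto\max_D\big(\tilde Y+zR(\cdot-s)\big)
$$
is almost surely differentiable at $z=\xi$. Every point $t$ at which $Y$ attains its maximum on $D$ gives the subgradient $R(t-s)$ there. So any two such points $t,t'$ satisfy $R(t-s)=R(t'-s)$ for all rational $s$, and by continuity for all $s$. Taking $s=t$ we get $d(t,t')=0$.

Along any subsequence to which Lemma \ref{l2} applies, every cluster point $t$ of $(\tau_n)$ satisfies
$$
Y(t)\gs\lim_n(X_n(\tau_n)-c_n)=\max_DY .
$$
Since $d$ is continuous, $d(\tau_n,\tau_D)\to0$ along this subsequence. This completes the proof of Theorem \ref{t1}.

\section{The divergent integral}\label{s6}

We now prove Theorem \ref{t2}. Here $X_n=X^{1/n}$. The canonical distance of $X_n$ is at most $d$ and converges to $d$ pointwise.
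\smallskip

\noindent
By (T1), the variance of $\max_{|s-t|\ls r}X_n(s)-X_n(t)$ is at most $\max_{|s|\ls r}d(0,s)^2$. By Theorem \ref{t1} the same bound holds for $\max_{|s-t|\ls r}Y(s)-X(t)$. This proves the first part.

Since $Y$ is upper semicontinuous, it follows that for every $t$, almost surely,
$$
Y(t)=X(t)+\kappa,\qquad\kappa=\lim_{r\to0}\E\max_{|s|\ls r}Y(s)\in[-\infty,\infty).
$$
If $\kappa$ is finite, then $X$ is almost surely bounded above on the rational points of a cube, and so $I(0)<\infty$. Thus $I(0)=\infty$ implies $\kappa=-\infty$, and then $\{Y>-\infty\}$ is null by Fubini's theorem. It is dense because $Y$ has a finite maximum on every rational ball. If $I(0)<\infty$, we apply Lemma \ref{l2} to the constant approximating sequence given by the continuous modification of $X$. This proves the second part.
\smallskip

\noindent
For the third part we run the usual growth argument over finitely many scales. Choose $\delta_0$ such that $U_{\delta_0}\subset\{|t|<1/2\}$. Let $r\gs4$ be a large universal constant, and put
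$$
\delta_j=\delta_0r^{-j},\qquad B_j=U_{\delta_j},\qquad L_j=\log\frac1{\mu(B_j)},\qquad F_j=\E\sup_{B_j}X_n-c_n .
$$
For $j\gs1$ let $P_j$ be a maximal $\delta_{j+1}$-separated subset of $(B_j,d)$, and let $N_j$ be its cardinality. The sets $p+B_{j+1}$, $p\in P_j$, cover $B_j$. The sets $p+B_{j+2}$ are disjoint and contained in $B_{j-1}$. Comparing volumes,
$$
L_{j+1}-L_j\ls\log N_j\ls L_{j+2}.
$$
Apply (T1) to the suprema of $X_n-X_n(0)$ over the first family. Apply (T2) to the second family, noting that for large $n$ the set $P_j$ is $\delta_{j+1}/2$-separated for $X_n$. By stationarity, for fixed $J$, large $n$ and $1\ls j\ls J$,
$$
F_j-F_{j+1}\ls K\delta_j\sqrt{L_{j+2}},\qquad F_{j-1}-F_{j+2}\gs K^{-1}\delta_j\sqrt{L_{j+1}-L_j}.
$$
We sum over $j$. In the second sum we use $\sqrt{L_{j+1}}\ls\sqrt{L_1}+\sum_{i=1}^j\sqrt{L_{i+1}-L_i}$ and the geometric decay of $\delta_j$. This gives
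$$
F_1-F_{J+1}\ls KI(\delta_{J+3}),\qquad F_0-F_{J+2}\gs K^{-1}I(\delta_{J+1})-C .
$$
By Lemma \ref{l1}, $F_0$ and $F_1$ are bounded in $n$. Put $\kappa_j=\E\sup_{B_j}Y$. The closure of $B_j$ lies in $B_{j-1}$, so (\ref{hypo}) and uniform integrability give
$$
\kappa_j\ls\liminf_nF_j\ls\limsup_nF_j\ls\kappa_{j-1}.
$$
Therefore $-\kappa_J\ls KI(\delta_{J+3})+C$ and $-\kappa_{J+2}\gs K^{-1}I(\delta_{J+1})-C$, with $C$ independent of $J$. Monotonicity in $\delta$ completes the proof.

\section{Random Fourier series}\label{s7}

If $\sum a_k^2<\infty$, the partial sums $S_n$ form an approximating sequence for their $L^2$ limit. They are jointly stationary and $S_n(0)$ converges almost surely. So Theorem \ref{t1}(3) applies with $D=[0,2\pi]$. Since $d(s,t)\gs|a_1||e^{is}-e^{it}|$, we obtain both convergence statements of Corollary \ref{c1}. For the tail bound apply Theorem \ref{t3} on the circle to $S_n$ and $S_m$, let $m\to\infty$, and use Markov's inequality.
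\smallskip

\noindent
Square summability cannot be replaced by a weaker condition on the sizes of the nonzero coefficients. Let $a_k>0$ and $\sum a_k^2=\infty$. Choose $\eta_k\in(0,1)$ with $\sum a_k\eta_k<\infty$. Attach $a_k$ to a frequency $n_k$, where $n_k$ grows so fast that every maximal arc on which $\cos n_kt\gs1-\eta_k$ is longer than $2\pi/n_{k+1}$. Put $\chi_k=(g_k^2+g_k'^2)^{1/2}$. The maximum of the sum of the first $n$ terms lies between $\sum_{k\ls n}a_k(1-\eta_k)\chi_k$ and $\sum_{k\ls n}a_k\chi_k$. The difference of these sums is bounded in $L^2$, so the variance of the maximum tends to infinity.
\smallskip

\noindent
Stationarity cannot be dropped either. A block of coefficients can have arbitrarily small $\ell^2$ norm and arbitrarily large expected maximum. Using alternate blocks, place two independent square summable series on two disjoint circles, so that the difference of the expected maxima of their partial sums oscillates between $-\infty$ and $+\infty$. By (T1) the point of maximum on the union does not converge even in law.

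\section{Logarithmically correlated fields}\label{s8}

We turn to Theorem \ref{t4}. Write $M(a)=\max X_a-\E\max X_a$, and let ${\cal W}$ be the quadratic Wasserstein distance between laws. Fields (\ref{field}) built from the same $g_k,g_k'$ are jointly stationary. So Theorem \ref{t3} gives
\begin{equation}\label{lip}
{\cal W}(M(a),M(b))\ls\|M(a)-M(b)\|_2\ls\|a-b\|_{\ell^2}.
\end{equation}

\begin{lema}\label{l3}
If the fields $X_{b_N}$ satisfy (L1)--(L3), then $M(b_N)$ converges in ${\cal W}$ to a randomly shifted Gumbel variable.
\end{lema}
\begin{dwd}
Regard the field as indexed by the box $\{0,\ldots,N-1\}^q$. The torus distance is at most the Euclidean one. The two are comparable on the points at distance at least $\delta N$ from the boundary, with a constant depending on $\delta$. Hence (L1) gives the assumptions (A.0) and (A.1) of \cite{DRZ}, while (L2) and (L3) give (A.2) and (A.3). By Theorems 1.3 and 1.4 there, $\max X_{b_N}-m_N$ converges in law to a randomly shifted Gumbel variable.

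It remains to check that the moments converge. For a stationary Gaussian field $V$ on $\Z_N^q$, the set of maximizers is almost surely a coset of the subgroup $\{t:V(t)=V(0)\mbox{ a.s.}\}$. By stationarity, the law of $\max V$ is thus the law of $V(0)$ conditioned on the convex event $\{V(t)\ls V(0)\mbox{ for all }t\}$. By (T4) this law is log-concave. A tight family of log-concave laws has uniformly exponential tails by Borell's lemma \cite{Bor}.
\end{dwd}
We have
$$
b_N(k)^2=N^{-q}\sum_tR_N(t)e^{-2\pi i\langle k,t\rangle/N}.
$$
By (L1), $|R_N(\lfloor Nx\rfloor)|\ls C+\log(1/|x|)$ on the unit torus. By (L3) and dominated convergence, $b_N(k)$ converges for every $k$, and hence so does $a_N(k)$.

Let $a_N^j(k)=a_N(k)$ for $|k|\ls j$, and $a_N^j(k)=b_N(k)$ otherwise. The covariance of $X_{a_N^j}$ differs from $R_N$ by a trigonometric polynomial in $t/N$ of fixed degree, whose coefficients converge. So it satisfies (L1)--(L3). By Lemma \ref{l3}, $M(a_N^j)$ converges in ${\cal W}$, as $N\to\infty$, to a variable $G/\sqrt{2q}+S^j$ with $S^j$ independent of $G$. Since $a_N-b_N$ converges in $\ell^2$, (\ref{lip}) gives
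$$
\lim_{j\to\infty}\limsup_{N\to\infty}{\cal W}(M(a_N),M(a_N^j))=0 .
$$
Thus $M(a_N)$ is Cauchy in ${\cal W}$, and its limit is also the limit of $G/\sqrt{2q}+S^j$ as $j\to\infty$. In particular the variables $S^j$ are tight. If $S$ is a subsequential limit in law, taken independent of $G$, then $M(a_N)$ converges to $G/\sqrt{2q}+S$. This proves Theorem \ref{t4}.
\smallskip

\noindent
For an example take $q=1$ and $b_N(k)=(2|k|)^{-1/2}$ for $0<|k|<N/2$, with $b_N(k)=0$ otherwise. This is a version of the circular model of \cite{FB}. Here $R_N(t)=\sum_{1\ls k<N/2}k^{-1}\cos(2\pi kt/N)$, which satisfies (L1)--(L3). Theorem \ref{t4} covers the amplitudes
$$
a_N(k)=b_N(k)\big(1\pm\log^{-\alpha}(2+|k|)\big),\qquad\tfrac12<\alpha<1 .
$$
Put $\eta_N=\log^{-\alpha}(2+N)$. For the plus sign $a_N\gs(1+\eta_N)b_N$, and for the minus sign $a_N\ls(1-\eta_N)b_N$. The expected maximum is increasing in the amplitude, by Jensen's inequality. Hence for some $c>0$ and large $N$
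$$
\pm\big(\E\max X_{a_N}-m_N\big)\gs c(\log N)^{1-\alpha}.
$$
The centering moves by much more than the $\log\log N$ term of $m_N$, and yet the centered maximum converges to a randomly shifted Gumbel law.

\end{document}
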